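# THE COMPLEXITY OF CLUSTERING WITH GEOMETRIC MODULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering without fixing the number of clusters calls for an objective that can compare partitions of different sizes. *Geometric modularity* is a recently proposed objective of this kind, with a single resolution parameter $\rho$. We determine how well it can be maximized on $n$ points, for squared Euclidean distances, fixed $\rho$ and unbounded dimension.

Our main result covers $0<\rho<1$, the range used in practice. Placing every point in its own cluster gives an $n$-approximation. We prove that no polynomial-time algorithm achieves ratio $n^{1-\varepsilon}$, even on binary vectors. This assumes either that 3SAT with $M$ clauses has no randomized $2^{O(M^{0.9})}$-time algorithm, or that planted clique is hard at every constant edge density. Under the same assumptions, the same bound holds for covering as many points as possible with a ball of given radius.

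In contrast, for every fixed $\rho>1$, a noisy Lloyd-type iteration with restarts finds an exact optimum in randomized polynomial time on every input. At $\rho=1$, known results on kernel clustering yield the approximation threshold $8\pi/9$.

## 1 INTRODUCTION

A user of a clustering algorithm usually has to supply a scale, such as the number of centers in $k$-means or the radius in DB-SCAN. Labels that could guide this choice are rarely available. It is therefore attractive to have a score, computed from the data alone, whose maximizer is a good clustering.

The paper *Clustering Data with Geometric Modularity* (henceforth GM) proposes such a score by adapting network modularity (Newman, 2006) to vector data. It uses the score to choose the radius of DB-SCAN and then to guide a local search. It proves that the maximizer is the planted clustering on regular, well-separated instances, and it reports that the score follows the adjusted mutual information closely on real data. It ends by suggesting the design of algorithms that optimize the score directly.

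There are reasons to expect such algorithms. The score can be evaluated in linear time. Moreover, as we show in Section 2, its coefficient matrix has at most one negative eigenvalue. The corresponding problem for centered matrices with no negative eigenvalue has a constant-factor approximation (Khot & Naor, 2009). We show that the one extra eigenvalue is enough to rule out essentially every nontrivial guarantee, under the hypotheses of Section 2.1.

**Our Results**: Fix a rational resolution $\rho>0$. The input consists of $n$ points in arbitrary dimension, with squared Euclidean distances.

| Resolution | Achievable in randomized polynomial time | Lower bound |
|---|---|---|
| $0<\rho<1$ | ratio $n$ | no ratio $n^{1-\varepsilon}$, under Hypothesis S or P (Theorem 3.1) |
| $\rho=1$ | ratio $8\pi/9+\varepsilon$ | ratio $8\pi/9-\varepsilon$ is NP-hard (Theorem 4.3) |
| $\rho>1$ | exact optimum (Theorem 4.1) | |

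Hypothesis S says that 3SAT with $M$ clauses has no randomized $2^{O(M^{0.9})}$-time algorithm. Hypothesis P says that planted clique is hard at every constant edge density.

The first row is the main result. All resolutions selected in the experiments of GM lie between $0.70$ and $0.85$. At each of them, under either hypothesis, no efficient method has a worst-case ratio substantially better than that of the clustering into singletons.

The proof also gives $n^{1-\varepsilon}$-hardness, under either hypothesis, for the *densest ball* problem: place a Euclidean ball of given radius so that it contains as many input points as possible (Corollary 3.7). This too matches the trivial algorithm.

The second row is mostly a translation. It combines the work of Khot & Naor (2009; 2013) with the recent proofs of the propeller and Unique Games conjectures (OpenAI, 2026a;b). The third row is obtained by restarting Algorithm 1, and requires no separation or regularity of the data.

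---

**Algorithm 1:** Noisy relabeling, for $\rho=1+\mu$ with $0<\mu<1$

---

1 **Input:** the lifted points $\mathbf z_1,\dots,\mathbf z_n$ of Section 2
2 Set $K=\lfloor 1+1/\mu\rfloor$ and $\tau=2n$, and give every point label 1
3 Halve $\tau$
4 For each $\ell\in[K]$, let $\mathbf y_\ell$ be the sum of the $\mathbf z_i$ with label $\ell$, plus fresh $N(0,\tau^2I)$ noise
5 Give each point $i$ a label $\ell$ maximizing $\langle \mathbf z_i,\mathbf y_\ell\rangle$
6 If $\tau>\mu/(8\sqrt{nK})$, go to line 3; otherwise output the labels

---

**Techniques**: The lower bound turns a graph into a point set with one coordinate per edge. To generate a point, we give the vertices random signs and record the product of the signs along each edge. A $k$-clique splits the points into $2^k$ classes, each of which is constant on $\binom k2$ coordinates.

The main step is a converse. If all $k$-vertex subgraphs are sparse, then no event shifts the mean by a comparable amount, even if its probability is far below $2^{-k}$. We can therefore draw far more than $2^k$ points without creating any large cohesive cluster. In this way, a large constant gap for Densest $k$-Subgraph at logarithmic $k$ becomes a nearly linear gap for clustering.

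**Additional related work**: Network modularity is NP-hard to maximize (Brandes et al., 2008), even within any constant factor (Dinh et al., 2015). Those reductions do not restrict the number of negative eigenvalues, so they do not apply here.

For densest ball, Ben-David et al. (2002) proved NP-hardness of approximation within some constant factor, and gave algorithms that relax the radius. Gao et al. (2025) ruled out every constant factor in coverage, even with a slight increase in radius, under the Small-Set Expansion Hypothesis. Our factor is nearly linear, for the prescribed radius and under different hypotheses.

Our hard graphs adapt the construction of Manurangsi (2026, first version 2017), including its argument that counts literals on the two sides of a biclique. Subsampling that construction is due to Chalermsook et al. (2017). We prove the version we need. Lemma 3.4 can be viewed as a form of the level-2 inequality of Talagrand (1996) restricted to the edges of a graph, and uses the standard Hanson–Wright estimate.

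Adding decreasing noise to Lloyd's iteration goes back to Zeger et al. (1992). Telgarsky & Vattani (2010) observed that optimality under single-point moves keeps points away from $k$-means boundaries. Lemma 4.2 applies this idea to moves of whole sets.

## 2 GEOMETRIC MODULARITY

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ be points, not all equal, with repetitions allowed. Put $D_i=\sum_j\|\mathbf x_i-\mathbf x_j\|^2$ and $Z=\sum_iD_i$. As defined in GM, the geometric modularity of a partition $\mathcal C$ of $[n]$ is
$$G^\rho(\mathcal C)=\sum_{C\in\mathcal C}\ \sum_{i,j\in C}\left(\rho\,\frac{D_iD_j}{Z}-\|\mathbf x_i-\mathbf x_j\|^2\right).$$
We write $\mathrm{OPT}^\rho$ for its maximum over partitions with any number of parts. For any indexed family we abbreviate $\mathbf x(C)=\sum_{i\in C}\mathbf x_i$.

**Basic Properties of Geometric Modularity**: Every partition has $G^\rho\le\rho Z$. The singletons have $G^\rho=\rho\sum_iD_i^2/Z\ge\rho Z/n$, so they are an $n$-approximation.

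Suppose the points have mean zero and common squared norm $r$. Then $D_iD_j/Z=2r$, and hence
$$G^\rho(\mathcal C)=2\sum_{C\in\mathcal C}\left(\|\mathbf x(C)\|^2-(1-\rho)\,r\,|C|^2\right).\tag{1}$$

General inputs have a similar form. Translating and rescaling the points multiplies $G^\rho$ by a positive constant, so assume $\sum_i\mathbf x_i=0$ and $\sum_i\|\mathbf x_i\|^2=n$. Define
$$w_i=1+\|\mathbf x_i\|^2,\qquad \mathbf a_i=(2\mathbf x_i,\ \|\mathbf x_i\|^2-1).$$
Then $\|\mathbf a_i\|=w_i\ge1$, $\sum_i\mathbf a_i=0$ and $\sum_iw_i=2n$. The unit vector $\mathbf a_i/w_i$ is the inverse stereographic projection of $\mathbf x_i$. We have $D_i=nw_i$, $Z=2n^2$ and $\langle\mathbf a_i,\mathbf a_j\rangle=w_iw_j-2\|\mathbf x_i-\mathbf x_j\|^2$. Therefore
$$2G^\rho(\mathcal C)=\sum_{C\in\mathcal C}\left(\|\mathbf a(C)\|^2+(\rho-1)\,w(C)^2\right).\tag{2}$$

The three regimes correspond to the sign of the last term. For $\rho=1+\mu>1$ we set $\mathbf z_i=(\mathbf a_i,\sqrt\mu\,w_i)$, so that $2G^\rho=\sum_C\|\mathbf z(C)\|^2$. If $\rho\ge2$, all inner products $\langle\mathbf z_i,\mathbf z_j\rangle$ are nonnegative and a single cluster is optimal.

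### 2.1 COMPUTATIONAL COMPLEXITY

Inputs are rational. A randomized $\alpha$-approximation returns a solution of value at least $1/\alpha$ times the optimum with probability at least $2/3$. We write $\log$ for $\log_2$. Either of the following hypotheses suffices for the $n^{1-\varepsilon}$ lower bounds.

**Hypothesis S.** *No bounded-error randomized algorithm decides 3SAT on $M$ clauses in time $2^{O(M^{0.9})}$.*

**Hypothesis P.** *For every constant $\beta\in(0,1/2]$, no randomized polynomial-time algorithm distinguishes $G(N,\beta)$ from $G(N,\beta)$ with a planted clique on $\lceil N^{1/3}\rceil$ vertices, with success probability at least $2/3$ in each case.*

We do not assume the Exponential Time Hypothesis, whose recent refutation is discussed by Manurangsi (2026). Hypothesis S follows from the randomized version of the weaker Almost-ETH proposed there, which excludes time $2^{M^{1-\gamma}}$ for every $\gamma>0$.

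## 3 HARDNESS BELOW RESOLUTION ONE

This section contains two results:

1. Theorem 3.1: for $\rho<1$, the ratio achieved by singletons is essentially optimal under either hypothesis.
2. Corollary 3.7: the analogous statement holds for densest ball.

All proofs are in Appendix A.

**Theorem 3.1.** *Fix a rational $\rho\in(0,1)$, and let $\Lambda(n)=2^{(\log n)^{0.98}}=n^{o(1)}$.*

*(a) Under Hypothesis S, no randomized polynomial-time algorithm distinguishes, for all large $n$, between*
$$\mathrm{OPT}^\rho\ge n^2/\Lambda(n)\qquad\text{and}\qquad\mathrm{OPT}^\rho\le n\,\Lambda(n).$$
*This holds even for points in $\{-1,1\}^m$ with $m\le\Lambda(n)$.*

*(b) Under either Hypothesis S or Hypothesis P, for every $\varepsilon>0$, maximizing $G^\rho$ has no randomized polynomial-time $n^{1-\varepsilon}$-approximation, even for points with coordinates $\pm1$.*

**Hard instances**: The following construction is used for both hypotheses.

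**Definition 3.2** (Edge-product instance). *Let $q\ge k\ge10$ be integers, and let $H$ be a graph on $[N]$ with $R\ge k^2/(1-\rho)$ edges. For $\xi\in\{-1,1\}^N$ put*
$$\mathbf v(\xi)=(\xi_u\xi_{u'})_{uu'\in E(H)}\in\{-1,1\}^R.$$
*Draw $\xi^1,\dots,\xi^{2^q}$ independently and uniformly, and let $\mathbf v_i=\mathbf v(\xi^i)$. Let $m=\lfloor(R-k^2/4)/\rho\rfloor$, which is at least $R$. The instance consists of the $n=2^{q+1}$ points $\pm(\mathbf v_i,1,\dots,1)\in\{-1,1\}^m$.*

The signs make the mean zero, so (1) applies. The appended ones adjust the instance to the given resolution.

**Structural properties of hard instances**: A clique in $H$ yields a good clustering for every outcome of the sampling.

**Lemma 3.3.** *If $H$ has a $k$-clique, then $\mathrm{OPT}^\rho\ge n^2/2^k$.*

For the converse, let $e_k(H)$ be the largest number of edges spanned by at most $k$ vertices. The next bound does not depend on the size of $H$.

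**Lemma 3.4.** *Let $H$ be a graph on $[N]$, let $q\ge k\ge2$, and let $\xi$ be uniform in $\{-1,1\}^N$. Every event $\mathcal E$ of probability at least $e^{-q}$ satisfies*
$$\big\|\mathbb E[\mathbf v(\xi)\mid\mathcal E]\big\|^2\le 64q+2^{13}(q/k)^2\,e_k(H).$$

**Lemma 3.5.** *In the setting of Definition 3.2, suppose that*
$$64q+2^{13}(q/k)^2\,e_k(H)<k^2/64.\tag{3}$$
*Then, with probability at least $0.99$, both of the following hold:*

*(i) every $C\subseteq[2^q]$ with $|C|\ge R^2$ satisfies $\|\sum_{i\in C}\mathbf v_i\|<k|C|/2$;*

*(ii) $\mathrm{OPT}^\rho\le8m^3n$.*

The gap between Lemmas 3.3 and 3.5 is $n/(2^{k+3}m^3)$. It is nearly linear when $N=2^{O(k)}$ and $q$ is much larger than $k$.

**From formulas to graphs**: We use the PCP theorem of Dinur (2007); see Theorem 6 of Manurangsi (2026). It gives constants $\gamma\in(0,1)$ and $b\ge1$ and a polynomial-time map with the following properties.

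- A 3CNF formula with $M$ clauses is mapped to a 3CNF formula $\phi$ with $s\le M\log^{O(1)}M$ variables, each occurring in at most $b$ clauses.
- If the input is satisfiable, so is $\phi$.
- Otherwise, every assignment falsifies at least $\gamma s$ clauses of $\phi$.

The last item is the usual constant-fraction guarantee, since $\phi$ has at least $s/3$ clauses once unused variables are removed.

**Lemma 3.6.** *From such a formula $\phi$ one can construct, in randomized time $2^{O(k)}$, an integer $k=\Theta(s^{6/7})$ and a graph $H$ on $2^{O(k)}$ vertices with the following property. With probability $1-o(1)$ as $s\to\infty$, the graph has a $k$-clique if $\phi$ is satisfiable, and satisfies $e_k(H)=O(s^{-1/7}k^2)$ otherwise.*

Theorem 3.1(a) follows by taking $q\approx s^{7/8}$. The vectors $\mathbf v_i$ also give the second result.

**Corollary 3.7.** *Assume Hypothesis S or Hypothesis P, and let $\varepsilon>0$. Given $n$ points with coordinates $\pm1$ and an integer $r$, no randomized polynomial-time algorithm approximates within $n^{1-\varepsilon}$ the largest number of points in a closed Euclidean ball of radius $\sqrt r$ with arbitrary center.*

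**Discussion**: These are asymptotic statements about high-dimensional inputs, with $\rho$ fixed in advance. They are consistent with the recovery theorem of GM, and show that some restriction on the input is needed for any guarantee of that kind. We do not prove that ratio $n^{1-\varepsilon}$ is NP-hard. The construction seems unsuited to that, since the clique can be found from $H$ in time $N^k\le n^{O(\log n)}$.

## 4 RESULTS AT AND ABOVE RESOLUTION ONE

The proofs for this section are in Appendix B.

### 4.1 EXACT OPTIMIZATION ABOVE ONE

**Theorem 4.1.** *Let $\rho=1+\mu$ with $0<\mu<1$. On every input, Algorithm 1 stops after $O(\log(n/\mu))$ rounds and outputs a maximizer of $G^\rho$ with probability at least $n^{-O(1/\mu^2)}$. Consequently, for every fixed rational $\rho>1$, an exact maximizer can be found in randomized polynomial time, with an exponent independent of the dimension.*

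The reason is that few points can lie near the boundaries of an optimal clustering. Moving a set of such points incurs a loss that is linear in its weight, while the last term of (2) provides a quadratic gain.

To state this, let $K=\lfloor1+1/\mu\rfloor$. For a labeling $\sigma:[n]\to[K]$, let $Y(\sigma)$ be the concatenation of the vectors $Y_\ell(\sigma)=\mathbf z(\sigma^{-1}(\ell))$. Thus $2G^\rho=\|Y(\sigma)\|^2$.

**Lemma 4.2.** *An optimal partition has at most $K$ parts. Let $\sigma^*$ be an optimal labeling, let $Y^*=Y(\sigma^*)$, and define the margins $\eta_{i\ell}=\langle\mathbf z_i,Y^*_{\sigma^*(i)}-Y^*_\ell\rangle/w_i$.*

*(a) Every labeling $\sigma$ satisfies $\|Y(\sigma)-Y^*\|^2\le2\sum_iw_i\eta_{i\sigma(i)}$.*

*(b) We have $\eta_{i\ell}\ge\mu/2$ whenever $\ell\ne\sigma^*(i)$. Moreover, for every $\ell$,*
$$\sum_{i:\,\sigma^*(i)\ne\ell}\frac{w_i}{\eta_{i\ell}}\le\frac{2(1+\ln 2n)}{\mu}.$$

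### 4.2 THE THRESHOLD AT ONE

For a positive semidefinite matrix $A$ whose entries sum to zero, let $\mathrm{Clust}_k(A)$ be the maximum of $\sum_C\sum_{i,j\in C}A_{ij}$ over partitions into at most $k$ parts. We use two known facts, for every $\varepsilon>0$.

- **(K1)** $\mathrm{Clust}_3$ has a randomized polynomial-time $(16\pi/27+\varepsilon)$-approximation (Khot & Naor, 2009).
- **(K2)** For fixed $k\ge3$, approximating $\mathrm{Clust}_k$ within $\frac{8\pi}9(1-\frac1k)-\varepsilon$ is NP-hard.

Khot & Naor (2009; 2013) derived (K2) from the propeller and Unique Games conjectures, which were proved by OpenAI (2026a;b). See also Theorem 1.3 of Heilman (2026).

**Theorem 4.3.** *Let $\varepsilon>0$. Maximizing $G^1$ has a randomized polynomial-time $(8\pi/9+\varepsilon)$-approximation. For every fixed rational $\rho\in(0,1]$, approximating $\mathrm{OPT}^\rho$ within $8\pi/9-\varepsilon$ is NP-hard.*

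## CONCLUSION AND FUTURE WORK

The resolution parameter determines the computational difficulty of geometric modularity. Exact optimization takes randomized polynomial time above one, and the threshold at one is $8\pi/9$. Below one, under Hypothesis S or P, no ratio $n^{1-\varepsilon}$ is achievable. It remains open whether the last bound follows from $\mathrm P\ne\mathrm{NP}$, and whether it persists in polylogarithmic dimension.

## REFERENCES

*Clustering Data with Geometric Modularity.* Manuscript. Cited as GM.

S. Ben-David, N. Eiron, and H. U. Simon. The computational complexity of densest region detection. *JCSS*, 2002.

U. Brandes, D. Delling, M. Gaertler, R. Görke, M. Hoefer, Z. Nikoloski, and D. Wagner. On modularity clustering. *IEEE TKDE*, 2008.

P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*, 2017.

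T. N. Dinh, X. Li, and M. T. Thai. Network clustering via maximizing modularity: Approximation algorithms and theoretical limits. *ICDM*, 2015.

I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

S. Heilman. On the propeller conjecture. arXiv:2610.32158, 2026.

S. Khot and A. Naor. Approximate kernel clustering. *Mathematika*, 2009.

S. Khot and A. Naor. Sharp kernel clustering algorithms and their associated Grothendieck inequalities. *Random Structures & Algorithms*, 2013.

P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026. Earlier version in *STOC*, 2017.

M. E. J. Newman. Modularity and community structure in networks. *PNAS*, 2006.

OpenAI. The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math, 2026a.

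OpenAI. The Unique Games theorem. Preprint, github.com/openai/math, 2026b.

M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

M. Telgarsky and A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.

R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

K. Zeger, J. Vaisey, and A. Gersho. Globally optimal vector quantizer design by stochastic relaxation. *IEEE Transactions on Signal Processing*, 1992.

# A PROOFS OF SECTION 3

Write $\lambda=1-\rho$ and $\theta=R-\rho m$. The choice of $m$ gives $k^2/4\le\theta<k^2/4+1$. Call a set of points *one-sided* if all its points carry the same sign in Definition 3.2. We identify such a set $C$ with a subset of $[2^q]$, and write $\mathbf v(C)=\sum_{i\in C}\mathbf v_i$. Then
$$\|\mathbf x(C)\|^2-\lambda m|C|^2=\|\mathbf v(C)\|^2+(m-R-\lambda m)|C|^2=\|\mathbf v(C)\|^2-\theta|C|^2.\tag{4}$$

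*Proof of Lemma 3.3.* Let $S$ be a $k$-clique. Group the points by their sign and by the restriction of $\xi^i$ to $S$. This gives at most $2^{k+1}$ one-sided clusters. In each cluster, the $\binom k2$ coordinates indexed by edges of $S$ are constant, so $\|\mathbf v(C)\|^2\ge\binom k2|C|^2$. Since $\binom k2-\theta\ge1$, equations (1) and (4) and Cauchy–Schwarz give
$$G^\rho\ge2\sum_C|C|^2\ge n^2/2^k.\qquad\square$$

*Proof of Lemma 3.4.* We first record a Hanson–Wright estimate. For symmetric $A$ with operator norm at most $1/16$,
$$\mathbb E\exp(\xi^\top A\xi-\operatorname{tr}A)\le\exp(16\|A\|_F^2).\tag{5}$$
To verify it, let $B$ be four times the off-diagonal part of $A$. Then $\|B\|\le1/2$ and $\|B\|_F\le4\|A\|_F$. The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that $\mathbb Ef(\xi^\top A'\xi)\le\mathbb Ef(4\xi^\top A'\xi')$ for convex $f$, diagonal-free $A'$ and an independent copy $\xi'$. It bounds the left side of (5) by $\mathbb E\exp(\xi^\top B\xi')$.

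Since $\cosh x\le e^{x^2/2}$, replacing first $\xi$ and then $\xi'$ by standard Gaussian vectors does not decrease this expectation. The Gaussian expectation equals $\det(I-B^2)^{-1/2}\le\exp(\|B\|_F^2)$. This proves (5).

Let $\Sigma=\mathbb E[\xi\xi^\top\mid\mathcal E]$, which is positive semidefinite with unit diagonal. Jensen's inequality, (5) and $\Pr[\mathcal E]\ge e^{-q}$ give
$$\langle A,\Sigma-I\rangle\le q+16\|A\|_F^2.\tag{6}$$
Write $\Sigma-I=P+F$, where $P$ and $F$ have the same eigenvectors as $\Sigma$. An eigenvalue $\nu$ of $\Sigma$ becomes $\max(\nu-2,0)$ in $P$ and $\min(\nu-1,1)$ in $F$. Then $0\preceq P\preceq\Sigma$, $\|F\|\le1$ and $\langle F,P\rangle=\operatorname{tr}P$. Taking $A=F/32$ in (6) yields
$$\frac{\operatorname{tr}P}{32}+\frac{\|F\|_F^2}{64}\le q.$$

Put $\pi_u=P_{uu}$. Then $\pi_u\in[0,1]$, $\sum_u\pi_u\le32q$ and $P_{uu'}^2\le\pi_u\pi_{u'}$. Each edge is counted twice in $\|F\|_F^2$, so
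$$\sum_{uu'\in E(H)}\Sigma_{uu'}^2\le2\sum_{uu'\in E(H)}\pi_u\pi_{u'}+64q.\tag{7}$$

Let $U$ contain each vertex $u$ independently with probability $\pi_u$. The sum on the right of (7) is the expected number $e(U)$ of edges inside $U$. Averaging over the $k$-subsets of $U$ when $|U|>k$ shows that, in all cases,
$$e(U)\le e_k(H)\left(1+\frac{|U|(|U|-1)}{k(k-1)}\right).$$
Since $\mathbb E\,|U|(|U|-1)\le(32q)^2$, we obtain $\mathbb E\,e(U)\le(1+2^{11}q^2/k^2)\,e_k(H)$. The left side of (7) equals $\|\mathbb E[\mathbf v(\xi)\mid\mathcal E]\|^2$, and the lemma follows from $q\ge k$. $\square$

*Proof of Lemma 3.5.* For a unit vector $\mathbf y\in\mathbb R^R$, consider the event $\langle\mathbf v(\xi),\mathbf y\rangle\ge k/8$. If it is nonempty, the conditional mean of $\mathbf v(\xi)$ has squared norm at least $k^2/64$. By Lemma 3.4 and (3), the event has probability less than $e^{-q}\le2^{-q}$. Hence it contains $R$ or more of the samples with probability at most $\binom{2^q}{R}2^{-qR}\le1/R!$.

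Take a $1/2$-net of the unit sphere of size at most $5^R$. Since $R\ge100$, with probability at least $1-5^R/R!\ge0.99$ every $\mathbf y$ in the net has fewer than $R$ samples in its event. Assume this from now on.

Suppose $\|\mathbf v(C)\|\ge k|C|/2$. Some $\mathbf y$ in the net satisfies $\langle\mathbf v(C),\mathbf y\rangle\ge\|\mathbf v(C)\|/2$. Every sample has norm $\sqrt R$, so
$$k|C|/4\le\langle\mathbf v(C),\mathbf y\rangle\le k|C|/8+R\sqrt R.$$
Thus $|C|\le8R^{3/2}/k<R^2$, which proves (i).

By (i) and (4), a one-sided set with at least $R^2$ points satisfies $\|\mathbf x(C)\|\le\sqrt{\lambda m}\,|C|$. A smaller set satisfies $\|\mathbf x(C)\|\le\sqrt m\,R^2$. Splitting an arbitrary set $C$ into its two one-sided parts therefore gives
$$\|\mathbf x(C)\|-\sqrt{\lambda m}\,|C|\le2\sqrt m\,R^2.$$
Also $0\le\|\mathbf x(C)\|+\sqrt{\lambda m}\,|C|\le2\sqrt m\,|C|$. It follows that $\|\mathbf x(C)\|^2-\lambda m|C|^2\le4mR^2|C|$. By (1), every partition has $G^\rho\le8mR^2n\le8m^3n$. $\square$

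*Proof of Lemma 3.6.* Set
$$p=1/\lceil s^{1/7}\rceil,\qquad k=\lceil ps\rceil,\qquad N=\lceil2k(1+p)^s\rceil.$$
Thus $N\le3k(1+p)^s\le3ke^{ps}$.

We identify a partial assignment with the set of literals it makes true, and call it *valid* if it falsifies no clause. Draw independent partial assignments $\alpha_1,\dots,\alpha_N$ as follows. Each variable is independently true with probability $\frac p{1+p}$, false with probability $\frac p{1+p}$, and unset with probability $\frac{1-p}{1+p}$. Join $i\ne j$ in $H$ if $\alpha_i$ and $\alpha_j$ are both valid and give no variable opposite values.

Suppose $\phi$ is satisfiable. Each $\alpha_i$ is contained in a fixed satisfying assignment with probability $(1+p)^{-s}$. The indices for which this happens form a clique, whose size is binomial with mean at least $2k$. It is at least $k$ with probability $1-o(1)$.

Now suppose that every assignment falsifies at least $\gamma s$ clauses. Define
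$$\Delta=\frac{\gamma p^3s}{3b}=\Theta(s^{4/7}),\qquad t=\left\lceil\frac{4s}\Delta\right\rceil=\Theta(s^{3/7}),\qquad\kappa=\left\lceil\frac{4tps}\Delta\right\rceil=\Theta(s^{5/7}).$$

*Step 1: small sets of literals rarely contain a valid sample.* We claim that every set $A$ of at most $s$ literals satisfies
$$N\cdot\Pr[\alpha_1\subseteq A\text{ and }\alpha_1\text{ is valid}]\le3ke^{-\Delta}.\tag{8}$$
Let $s_j$ be the number of variables with exactly $j$ literals in $A$. From $s_1+2s_2\le s$ we get $s_2\le s_0$. Hence
$$\Pr[\alpha_1\subseteq A]=(1+p)^{-s}(1-p)^{s_0}(1+p)^{s_2}\le(1+p)^{-s}e^{-p^2s_0}.$$

The set $A$ prescribes a value to $s_1$ variables. These values alone falsify at least $\gamma s-2bs_0$ clauses, because any full extension falsifies at least $\gamma s$ clauses and at most $2bs_0$ clauses involve other variables. Among these clauses we can greedily choose $h\ge(\gamma s-2bs_0)/(3b)$ with disjoint variable sets.

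Conditioned on $\alpha_1\subseteq A$, each of the $s_1$ variables is set independently with probability $p$. So $\alpha_1$ is valid with conditional probability at most $(1-p^3)^h$. Since $p^2s_0+p^3h\ge p^3(s_0+h)\ge\Delta$, the claim follows.

*Step 2: any $t$ valid samples together contain more than $s$ literals.* Take a union bound over the at most $4^s$ sets $A$ and over all $t$-sets of indices. By (8), for large $s$ the failure probability is at most
$$4^s(3ke^{-\Delta})^t\le4^se^{-\Delta t/2}\le4^se^{-2s}=o(1).$$

*Step 3: short sequences have many unconstrained positions.* For a set $T$ of indices, let $B(T)$ be the set of literals whose negation lies in no $\alpha_i$ with $i\in T$. Then $|B(T)|=2s-|\bigcup_{i\in T}\alpha_i|$. In a sequence of distinct indices, call a position *constrained* if its sample is valid and lies in $B(T)$, for some set $T$ of $t$ earlier indices with $|B(T)|\le s$.

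We claim that, with probability $1-o(1)$, every such sequence of length $j$, where $1\le j\le k$, has more than $j\Delta/(4ps)$ unconstrained positions.

A *pattern* either declares a position free or specifies the $t$ earlier positions that constrain it. There are at most $(2k^t)^j$ patterns of length $j$. Fix one with $f\le j\Delta/(4ps)$ free positions. Expose the samples of a sequence in order and apply (8) at each position that is not free. The expected number of sequences matching the pattern is at most
$$N^f(3ke^{-\Delta})^{j-f}\le(3k)^je^{psf+\Delta f-\Delta j}\le(3k)^je^{-\Delta j/2},$$
where we used $\Delta\le ps$. The failure probability is therefore at most $\sum_{j\ge1}(6k^{t+1}e^{-\Delta/2})^j$. This is $o(1)$ because $t\ln k=o(\Delta)$.

*Step 4: small subgraphs are sparse.* Assume the conclusions of Steps 2 and 3. Suppose some subgraph on $j\le k$ vertices has minimum degree at least $\kappa$. In a uniformly random order of its vertices, each vertex has fewer than $t$ earlier neighbors with probability at most $t/(\kappa+1)\le\Delta/(4ps)$. Fix an order with at most $j\Delta/(4ps)$ such vertices.

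Every other vertex $i$ has a set $T$ of $t$ earlier neighbors. All these samples are valid, so $|B(T)|<s$ by Step 2. Also $\alpha_i\subseteq B(T)$ by the definition of the edges. Thus every other position is constrained, contradicting Step 3.

Every nonempty subgraph on at most $k$ vertices therefore has a vertex of degree less than $\kappa$. Removing such vertices one at a time gives $e_k(H)\le\kappa k=O(s^{-1/7}k^2)$. $\square$

*Proof of Theorem 3.1.* In both reductions we add to $H$ a matching with $\lceil k^2/\lambda\rceil$ edges on new vertices, so that Definition 3.2 applies. This increases $e_k(H)$ by at most $k$. The error probability of a supposed algorithm can be reduced to $0.01$ by repetition.

*Under Hypothesis S.* Given a formula with $M$ clauses, apply the PCP theorem and Lemma 3.6. We may assume that $s$ is large, since otherwise we try all assignments. Take $q=\lceil s^{7/8}\rceil\ge k$. In the unsatisfiable case,
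$$(q/k)^2e_k(H)=O(s^{1/28-1/7}k^2)=o(k^2)\qquad\text{and}\qquad q=o(k^2),$$
so (3) holds.

We have $m\le R/\rho=2^{O(k)}$ and $k=O((\log n)^{48/49})$. Since $48/49<0.98$, both $2^k$ and $8m^3$ are at most $\Lambda(n)$ for large $n$. By Lemmas 3.3 and 3.5, with probability at least $0.98$ a satisfiable formula gives $\mathrm{OPT}^\rho\ge n^2/\Lambda(n)$, and an unsatisfiable one gives $\mathrm{OPT}^\rho\le n\Lambda(n)$.

Constructing the instance and running a polynomial-time algorithm on it takes time $2^{O(q)}\operatorname{poly}(M)\le2^{O(M^{0.9})}$. This proves (a). It also proves (b) under Hypothesis S, because $n/\Lambda(n)^2>n^{1-\varepsilon}$ for large $n$.

*Under Hypothesis P.* Set
$$c=\lceil5/\varepsilon\rceil,\qquad\beta=2^{-21}c^{-2},\qquad k=\lceil7\beta^{-1}\ln N\rceil,\qquad q=ck,$$
and start from the given graph on $N$ vertices. In the planted case it has a $k$-clique for large $N$.

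In $G(N,\beta)$, a fixed $k$-set spans at least $\beta k^2$ edges with probability at most $e^{-\beta k^2/6}$, by the Chernoff bound. There are at most $N^k\le e^{\beta k^2/7}$ such sets. So with probability $1-o(1)$ we have $e_k(H)\le\beta k^2+k$ after adding the matching. The left side of (3) is then at most $k^2/256+O(k)$, and (3) holds.

For large $N$ we have $m\le2^k$, while $n=2^{ck+1}$ is polynomial in $N$. The gap between Lemmas 3.3 and 3.5 is at least $n/2^{4k+3}$. This exceeds $n^{1-\varepsilon}$, because $n^\varepsilon\ge2^{5k}$. An $n^{1-\varepsilon}$-approximation would thus detect the planted clique. $\square$

*Proof of Corollary 3.7.* Use either reduction above with $\rho=1/2$. Keep only the $2^q$ vectors $\mathbf v_i$, and set $r=R-\binom k2$.

If $S$ is a $k$-clique, at least $2^{q-k}$ of the vectors agree on the edges of $S$. Take the center that has their common values on those coordinates and is zero elsewhere. All these vectors are at distance exactly $\sqrt r$ from it.

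Conversely, suppose a nonempty set $C$ of the vectors lies in a ball of radius $\sqrt r$. The mean minimizes the average squared distance, so $R-\|\mathbf v(C)\|^2/|C|^2\le r$. Hence $\|\mathbf v(C)\|\ge\binom k2^{1/2}|C|\ge k|C|/2$. When Lemma 3.5(i) holds, this forces $|C|<R^2$.

The gap is at least $2^q/(2^kR^2)$. With the parameters above, it exceeds $(2^q)^{1-\varepsilon}$ on all large instances. $\square$

# B PROOFS OF SECTION 4

*Proof of Lemma 4.2.* Merging two parts $C,C'$ of an optimal partition cannot increase the objective, so $\langle\mathbf z(C),\mathbf z(C')\rangle\le0$. The vectors $\mathbf a(C)/w(C)$ therefore have norm at most 1 and pairwise inner products at most $-\mu$. If there are $j$ parts, the squared norm of their sum is at most $j-j(j-1)\mu$. Hence $j\le1+1/\mu$.

For (a), optimality gives
$$0\ge\|Y(\sigma)\|^2-\|Y^*\|^2=\|Y(\sigma)-Y^*\|^2+2\langle Y^*,Y(\sigma)-Y^*\rangle.$$
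The last inner product equals $-\sum_iw_i\eta_{i\sigma(i)}$.

For (b), fix $\ell$ and number the points with $\sigma^*(i)\ne\ell$ as $1,2,\dots$ in nondecreasing order of $\eta_{i\ell}$. Let $W_j=w_1+\dots+w_j$. Let $\sigma$ move the first $j$ of these points to label $\ell$. The last coordinate of $Y_\ell(\sigma)-Y_\ell^*$ is $\sqrt\mu\,W_j$, so (a) gives $\mu W_j^2\le2W_j\eta_{j\ell}$. Thus $\eta_{j\ell}\ge\mu W_j/2\ge\mu/2$.

Finally, $w_j/W_j\le\ln(W_j/W_{j-1})$ for $j\ge2$, and $1\le W_j\le2n$. Therefore $\sum_jw_j/W_j\le1+\ln2n$, which gives the stated sum. $\square$

*Proof of Theorem 4.1.* Let $T=O(\log(n/\mu))$ be the number of rounds, and let $\tau_t=2^{1-t}n$ be the noise level in round $t$. Let $\sigma_0$ be the initial labeling and $\sigma_t$ the labeling after round $t$. In round $t$ the algorithm draws $(\mathbf y_1,\dots,\mathbf y_K)$ from $N(Y(\sigma_{t-1}),\tau_t^2I)$.

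We compare it with an *ideal* process, which draws these vectors from $N(Y^*,\tau_t^2I)$ and computes $\sigma_t$ by the same rule. Fix $\ell\ne\sigma^*(i)$. In the ideal process, $\sigma_t(i)=\ell$ requires a centered Gaussian of variance $2\tau_t^2\|\mathbf z_i\|^2\le4\tau_t^2w_i^2$ to reach $w_i\eta_{i\ell}$. Hence
$$\Pr_{\rm ideal}[\sigma_t(i)=\ell]\le\exp\!\left(-\eta_{i\ell}^2/(8\tau_t^2)\right).\tag{9}$$
By Lemma 4.2(b) and the stopping rule, the ideal process has $\sigma_T\ne\sigma^*$ with probability at most $nKe^{-2nK}\le1/2$.

Let $\mathcal K$ be the Kullback–Leibler divergence of the ideal sequence of draws from the real one. By the chain rule,
$$\mathcal K=\sum_{t=1}^T\frac{\mathbb E_{\rm ideal}\|Y(\sigma_{t-1})-Y^*\|^2}{2\tau_t^2}.$$
Every labeling has $\|Y(\sigma)\|\le\sum_i\|\mathbf z_i\|\le2\sqrt2\,n$, so the first term is at most 16. For $t\ge2$, put $\zeta_{i\ell t}=\eta_{i\ell}^2/(32\tau_t^2)$. Since $\tau_{t-1}=2\tau_t$, Lemma 4.2(a) and (9) bound the $t$-th term by
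$$\sum_i\ \sum_{\ell\ne\sigma^*(i)}\frac{32w_i}{\eta_{i\ell}}\,\zeta_{i\ell t}\,e^{-\zeta_{i\ell t}}.$$
As $t$ varies, $\zeta_{i\ell t}$ runs through a geometric progression of ratio 4. Since $\zeta e^{-\zeta}\le\min(\zeta,1/\zeta)$, we have $\sum_t\zeta_{i\ell t}e^{-\zeta_{i\ell t}}\le8/3$. Lemma 4.2(b) now gives
$$\mathcal K\le16+\frac{172K(1+\ln2n)}\mu=O\!\left(\frac{\log n}{\mu^2}\right).$$

Let $Q$ be the probability that the real algorithm outputs $\sigma^*$. The data-processing inequality, applied to this event, gives $\mathcal K\ge\frac12\ln(1/Q)-\ln2$. Thus $Q\ge e^{-2\mathcal K}/4=n^{-O(1/\mu^2)}$. The best of $n^{O(1/\mu^2)}$ independent runs is optimal with probability at least $0.99$. The case $\rho\ge2$ was handled in Section 2.

Finite precision suffices. Conditioned on the past, each difference of scores in line 5 is Gaussian with standard deviation at least $\tau_T\ge\mu/(16\sqrt{nK})$. It therefore lies within $\delta$ of zero with probability at most $\delta/\tau_T$. A union bound over all comparisons in all runs shows that, for fixed $\mu$, inverse-polynomial accuracy leaves every labeling unchanged with probability at least $0.99$. The values $G^\rho$ of the outputs are compared exactly on the rational input. $\square$

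*Proof of Theorem 4.3.* Let $\mathrm{Clust}_\infty$ allow any number of parts. Given a partition, assign each part an independent uniform label in $[k]$ and merge parts with equal labels. Since the entries of $A$ sum to zero, the expected value is $1-1/k$ times the original value. Hence
$$\mathrm{Clust}_k(A)\le\mathrm{Clust}_\infty(A)\le\tfrac k{k-1}\,\mathrm{Clust}_k(A).\tag{10}$$
By (2), the coefficient matrix of $G^1$ is positive semidefinite and its entries sum to zero. So (K1) and (10) give a ratio arbitrarily close to $\frac32\cdot\frac{16\pi}{27}=\frac{8\pi}9$.

For hardness, note that a nonnegative rational $a/a'=aa'/a'^2$ is a sum of polynomially many rational squares, by the binary expansion of $aa'$. Combining this with an $LDL^\top$ factorization, we can write a nonzero $N\times N$ instance $A$ of (K2) as $A_{ij}=\langle\mathbf u_i,\mathbf u_j\rangle$ with rational vectors, in polynomial time. These vectors sum to zero.

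Let $r=\max_iA_{ii}$ and $T=kN$. For each $i\in[N]$ and $t\in[T]$, choose a rational vector $\mathbf y_{it}$ of squared norm $r-A_{ii}$, supported on its own new coordinates. The $2NT$ points $(\mathbf u_i,\pm\mathbf y_{it})$ have mean zero and common squared norm $r$, so $G^1/2=\sum_C\|\mathbf x(C)\|^2$ by (1).

The new coordinates contribute between $0$ and $2NTr$ to this sum. The contribution of the old coordinates is convex in the numbers of copies of $\mathbf u_i$ placed in each cluster. It is therefore maximized with all copies of each $\mathbf u_i$ together, and its maximum is $4T^2\,\mathrm{Clust}_\infty(A)$. Since $r\le\operatorname{tr}A\le\mathrm{Clust}_\infty(A)$,
$$\mathrm{Clust}_\infty(A)\le\frac{\mathrm{OPT}^1}{8T^2}\le\left(1+\frac1{2k}\right)\mathrm{Clust}_\infty(A).$$
By (10), an $\alpha$-approximation of $\mathrm{OPT}^1$ approximates $\mathrm{Clust}_k(A)$ within $\alpha(1+\frac1{2k})\frac k{k-1}$. If $\alpha<8\pi/9$, this is below the threshold in (K2) for a large enough constant $k$.

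Finally, let $\rho<1$, and let $\mathbf x_j$ be the points just constructed. Choose a rational vector $\mathbf h$ with $\|\mathbf h\|^2=(1-\rho)r/\rho$, and take all points $(\mathbf x_j,0,\mathbf h)$ and $(0,\mathbf x_j,-\mathbf h)$. They have mean zero and squared norm $r/\rho$. In (1), a pair from the same half has coefficient $2\langle\mathbf x_i,\mathbf x_j\rangle$, and a pair from different halves has coefficient $-4\|\mathbf h\|^2<0$. An optimal partition therefore separates the halves, and its value is twice $\mathrm{OPT}^1$ of the original points. The hardness carries over to $\rho$. $\square$
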